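# SECOND-ORDER PROPERTIES OF VALUE FUNCTIONS WITH SOBOLEV DATA: THE SHARP EXPONENT

Claude

*Autonomous unpublished manuscript*

We study Bolza problems in $\mathbb R^d$ with running cost $\Lambda(c(t,x),v)$. Here $\Lambda$ is uniformly convex in $v$, with $\Lambda_c$ and $D^2\Lambda$ bounded, and the bounded coefficients $c$ have second state derivatives only in $L^p$, $1<p<\infty$. For $p>d/2$ we prove that the state Hessian of the value function is bounded above by a function in $L^{2p}_{\rm loc}$, and that almost every point is an intermediate point of a locally unique optimal trajectory. For a complete Hölder Riemannian metric of class $W^{2,p}$ in dimension $n$, with $p>\max\{1,(n-1)/2\}$, the same Hessian bound holds for the distance to any closed set, away from that set, and the cut locus is null. The exponent is sharp: if $1<p\le (n-1)/2$, every compact $n$-manifold carries metrics of class $C^{1,\alpha}\cap W^{2,p}$ for which the cut locus of a point has full measure.

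2020 Mathematics Subject Classification: 49L20, 49N60, 35F21, 53C22.

**1. Introduction.** Our purpose is to determine how much Sobolev regularity of the data is needed for the classical second-order description of a value function to remain true almost everywhere.

Mirică [12] derived the first-order properties of very general value functions from a single fact: the sum of the value and the accumulated cost is nondecreasing along all trajectories and constant along optimal ones. His strongest conclusions, such as the "strict viscosity solution" property, hold at the *intermediate points* of optimal trajectories. The remaining initial points, from which no optimal trajectory can be prolonged backward, are the *dead ends*. For a distance function they form the cut locus. The sizes of these two sets are not studied in [12].

When the data have bounded second derivatives, the answer is classical. The value function is semiconcave [5], hence twice differentiable almost everywhere, and the dead ends form a null set (see [4] for a recent treatment). Bounds that are integrable in time and uniform in the state still give semiconcavity [2]; that paper also studies one-sided $L^p$ bounds by the adjoint method. For rougher data one has semiconcavity with a nonlinear modulus [3] and first-order Sobolev estimates [6].

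The closest earlier result is due to Petersen and Wei [13]. On a smooth $n$-manifold and for $p>n/2$, they bound the excess of the Laplacian of the distance in $L^{2p}$ by the negative part of the Ricci curvature in $L^p$. Their proof integrates the Riccati inequality along geodesics. With $n=d+1$, their range is $p>(d+1)/2$.

We show that for Sobolev coefficients the threshold is $d/2$. For example, let $W$ be the value function associated with $-W_t+\frac12|D_xW|^2=c(t,x)$, where $c$ is bounded and the terminal cost is lower semicontinuous and bounded below. For $p>\max\{1,d/2\}$, Theorem 5.2 gives

$$D_x^2W\le\Theta I,\qquad \int_0^T\!\!\int_{\mathbb R^d}\Big(\Theta-\frac{C}{T-t}\Big)_+^{2p}\,dx\,dt\le C\int_0^T\!\!\int_{\mathbb R^d}|D_x^2c|^p\,dx\,dt, \tag{1.1}$$

and shows that the dead ends are negligible. We know of no earlier result of this kind for $d/2<p\le(d+1)/2$. Our theorems do not contain that of [13], whose hypothesis is one-sided and involves no control of the metric in coordinates.

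The main difficulty is a circularity. To integrate an $L^p$ function along optimal trajectories one must know that they do not concentrate, and to exclude concentration one must integrate $D_x^2c$ along them. In the estimates of Crippa and De Lellis [7] for Sobolev flows, from which we borrow the integration of maximal functions along trajectories, a bound on concentration is assumed. Here we assign to each optimal trajectory a *critical scale*, the smallest scale at which the data look regular along it. The monotonicity property excludes concentration above that scale. A covering argument then shows that the critical scale is zero for most trajectories.

Section 2 contains the hypotheses and an expansion of the cost. In Section 3 we prove a crossing inequality, and in Section 4 we estimate the critical scale. The main results are in Section 5. Section 6 treats local and Riemannian problems, and Section 7 shows that the exponents cannot be improved.

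**2. Preliminary concepts and results.** We consider running costs $L(t,x,v)=\Lambda(c(t,x),v)$ subject to the following hypothesis.

**HYPOTHESIS 2.1.** *One has $\max\{1,d/2\}<p<\infty$, and there is $C_0\ge1$ for which the following hold.*

(i) *The set $\mathcal C\subset\mathbb R^N$ is compact and convex, of diameter at most $C_0$. The velocity set $V$ is either $\mathbb R^d$ or a closed ball $\overline B(v_0,R)$. The function $\Lambda$ is $C^2$ near $\mathcal C\times V$, and on this set*

$$|\Lambda_c|+|D^2\Lambda|\le C_0,\qquad \Lambda_{vv}\ge C_0^{-1}I .$$

(ii) *The map $c:\mathbb R\times\mathbb R^d\to\mathcal C$ is measurable in $t$ and continuous in $x$, and $f:=|D_x^2c|$ belongs to $L^1_{\rm loc}(\mathbb R;L^p(\mathbb R^d))$.*

This hypothesis is in force in Sections 2–5, where constants denoted by $C$ depend only on $d,N,p,C_0$.

A *trajectory* is a curve $\gamma\in H^1([a,b];\mathbb R^d)$ with $\gamma'\in V$ a.e. Its cost is $J(\gamma)=\int_a^bL(t,\gamma,\gamma')\,dt$. Let $Y\subset\mathbb R\times\mathbb R^d$ be open; when $V=\mathbb R^d$ we take $Y=(0,T)\times\mathbb R^d$. We fix a continuous function $W:Y\to\mathbb R$ with the *monotonicity property* of [12]: for every trajectory with graph in $Y$, the function

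$$\omega_\gamma(t):=W(t,\gamma(t))+\int_a^tL(s,\gamma,\gamma')\,ds \tag{2.1}$$

is nondecreasing.

If $\omega_\gamma$ is constant, we call $\gamma$ an *optimal arc*, and the points $(t,\gamma(t))$, $a<t<b$, are its intermediate points. When $V$ is a ball, an optimal arc is called *inner* if $|\gamma'-v_0|\le\kappa R$. The constant $\kappa\in(0,1/2]$ is fixed in the proof of Lemma 3.1. When $V=\mathbb R^d$, all optimal arcs are inner.

The classes of arcs used below are Borel in the uniform topology. By the measurable projection and selection theorems [9], their sets of initial points and of intermediate points are Lebesgue measurable. After a null set is discarded, an arc can also be chosen as a Borel function of its initial point.

Fix exponents $\max\{1,d/2\}<q<p_0<p$. For $\varphi\ge0$ on $\mathbb R^d$ and $r\ge0$, put

$$M_r\varphi(x):=\sup_{s>r}\Big(\frac1{|B(x,s)|}\int_{B(x,s)}\varphi^q\Big)^{1/q}.$$

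Let $\widetilde M$ be the corresponding supremum over all balls containing $x$. It is bounded on $L^k$ for $k>q$ [14]. For a trajectory $\gamma$ we write

$$m_r^\gamma(t):=M_r[f(t,\cdot)](\gamma(t)).$$

The next lemma rests on a pointwise Taylor estimate of the type introduced in [1].

**LEMMA 2.2.** *Let $\gamma$ be a trajectory on an interval $I$ of length $h$, let $r\ge0$, and suppose that $h\int_Im_r^\gamma\le\mu\le1$. Put*

$$\ell(t,w):=L(t,\gamma,\gamma'+w)-L(t,\gamma,\gamma')-L_v(t,\gamma,\gamma')\cdot w,$$

$$E(\xi):=\int_I\ell(t,\xi')\,dt,\qquad \|\xi\|^2:=h^{-1}\sup_I|\xi|^2+\int_I|\xi'|^2dt .$$

*There is a linear functional $\mathcal L$ on $H^1(I;\mathbb R^d)$ such that, whenever $\gamma+\xi$ is a trajectory,*

$$\big|J(\gamma+\xi)-J(\gamma)-\mathcal L(\xi)-E(\xi)\big|\le C\sqrt\mu\,\big(\|\xi\|^2+r^2/h\big). \tag{2.2}$$

**PROOF.** Fix $t$ with $m:=m_r^\gamma(t)<\infty$, and put $x=\gamma(t)$. For $\xi\in\mathbb R^d$ write

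$$\Delta:=c(t,x+\xi)-c(t,x),\qquad u:=\sqrt{m(|\xi|^2+r^2)} .$$

We claim that there is a matrix $A=A(t)$ such that

$$|\Delta-A\xi|\le Cu^2,\qquad |A|\le C\sqrt m,\qquad |\Delta|\le Cu . \tag{2.3}$$

If $m=0$, then $c(t,\cdot)$ is affine and bounded, hence constant. If $mr^2\ge1$, then $u\ge1$. In both cases $A=0$ works.

Otherwise let $A_s$ be the mean of $D_xc(t,\cdot)$ over $B(x,s)$. Since $q>d/2$, the Poincaré and Sobolev inequalities give

$$|\Delta-A_s\xi|\le Cms^2\quad(|\xi|\le s,\ s\ge r),\qquad |A_s-A_{s'}|\le Cms\quad(\max\{r,s/2\}\le s'\le s).$$

Take $A=\lim_{s\downarrow r}A_s$. Summing over dyadic radii and choosing $s=\max\{|\xi|,r\}$ proves the first inequality in (2.3). Taking $|\xi|=m^{-1/2}$ and using $|\Delta|\le C_0$ proves the second. Finally, $|\Delta|\le\min\{C_0,Cu+Cu^2\}\le Cu$.

By Hypothesis 2.1 and (2.3), with $c=c(t,x)$ and $v=\gamma'(t)$,

$$\big|\Lambda(c+\Delta,v+w)-\Lambda(c,v+w)-\Lambda_c(c,v)A\xi\big|\le C(u|w|+u^2).$$

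Set $\mathcal L(\xi)=\int_I(\Lambda_cA\xi+\Lambda_v\cdot\xi')\,dt$. Along $\xi(\cdot)$ we have $\int_Iu^2\le\mu(\|\xi\|^2+r^2/h)$, so integration and the Cauchy–Schwarz inequality give (2.2). □

**3. A crossing inequality at a given scale.** In this section $\gamma$ and $\eta$ are inner optimal arcs on the same interval, and $\delta:=\eta-\gamma$. We assume that no trajectory starting at the initial point of either arc leaves $Y$ during that interval.

The following lemma is a version of Mather's crossing lemma [11]. It requires information along only one of the two arcs, and only at scales above $r$. The linear dependence on $K$ will be essential.

**LEMMA 3.1.** *There is a constant $C_1$, and for each $K\ge2$ a number $\mu_K\in(0,1]$, with the following property. Let the arcs be defined on $I=[a,b]$, put $h=b-a$, and let $t\in I$ have distance at least $h/K$ from both endpoints. If $h\int_Im_r^\gamma\le\mu_K$, then*

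$$\sup_I|\delta|+r\le C_1K\big(|\delta(t)|+r\big). \tag{3.1}$$

**PROOF.** The constants $C$ in this proof do not depend on $K$. Put $\rho=h/K$. If $V$ is a ball and $|\delta(t)|\ge\kappa R\rho$, then (3.1) follows from $|\delta'|\le2\kappa R$. We exclude this case.

With the notation of Lemma 2.2, let $P(s)=\ell_w(s,\delta'(s))$ and let $\overline P$ be its mean over $I$. Then $C^{-1}|\delta'|\le|P|\le C|\delta'|$. For admissible velocities we also have

$$\ell(s,w)\le C|w|^2,\qquad \ell(s,\delta'+w)\le\ell(s,\delta')+P\cdot w+C|w|^2. \tag{3.2}$$

Put $e:=\sqrt{\mu_K}\,(K\|\delta\|^2+r^2/h)$.

Suppose that $\delta=\xi+\zeta$, that $\gamma+\xi$ and $\gamma+\zeta$ are trajectories, and that at each endpoint of $I$ one of $\xi,\zeta$ vanishes. These two trajectories have the same pair of initial points and the same pair of final points as $\gamma,\eta$. The monotonicity property therefore gives

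$$J(\gamma)+J(\eta)\le J(\gamma+\xi)+J(\gamma+\zeta).$$

If in addition $\|\xi\|^2+\|\zeta\|^2\le CK\|\delta\|^2$, we insert (2.2). The linear terms cancel, and

$$E(\delta)\le E(\xi)+E(\zeta)+Ce. \tag{3.3}$$

We make two such choices, with a small constant $\nu\in(0,1)$.

First take $\zeta(a)=0$ and $\zeta'=\nu(P-\overline P)$, so that $\zeta(b)=0$. By (3.2) and (3.3), $(\nu-C\nu^2)\int_I|P-\overline P|^2\le Ce$. Hence

$$\int_I|P-\overline P|^2\le Ce. \tag{3.4}$$

Next put $z=-\nu\rho\overline P$. Let $\varphi$ be affine on $[a,t)$ and on $(t,b]$, with

$$\varphi(a)=\varphi(b)=0,\qquad \varphi(t-)=z-\tfrac12\delta(t),\qquad \varphi(t+)=z+\tfrac12\delta(t).$$

The functions $\zeta=\delta\mathbf 1_{[a,t)}+\varphi$ and $\xi=\delta\mathbf 1_{(t,b]}-\varphi$ extend continuously to $t$, and $\xi(a)=\zeta(b)=0$. Moreover,

$$\int_I|\varphi'|^2\le C\rho^{-1}\big(|z|^2+|\delta(t)|^2\big)\le CK\|\delta\|^2 .$$

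From (3.2)–(3.4) we obtain

$$\begin{aligned}0&\le\int_a^tP\cdot\varphi'-\int_t^bP\cdot\varphi'+C\int_I|\varphi'|^2+Ce\\ &\le2\overline P\cdot z+C\rho^{-1}\big(|z|^2+|\delta(t)|^2\big)+Ce .\end{aligned}$$

For small $\nu$ this yields

$$\rho|\overline P|^2\le C\big(\rho^{-1}|\delta(t)|^2+e\big). \tag{3.5}$$

When $V$ is a ball, both choices satisfy $|\xi'|+|\zeta'|\le C\kappa R$. We fix $\kappa$ so small that all the comparison curves are trajectories.

By (3.4) and (3.5),

$$\|\delta\|^2\le C\Big(h^{-1}|\delta(t)|^2+\int_I|P|^2\Big)\le CK^2h^{-1}|\delta(t)|^2+CK^2\sqrt{\mu_K}\,\big(\|\delta\|^2+r^2/h\big).$$

Choose $\mu_K$ so that $CK^2\sqrt{\mu_K}\le1/2$. Then $\sup_I|\delta|^2\le CK^2|\delta(t)|^2+r^2$, which proves (3.1). □

Since $p_0>d/2$, we may fix $\varepsilon>0$ with

$$(1+\varepsilon)d<2p_0. \tag{3.6}$$

**LEMMA 3.2.** *There is a constant $\lambda\in(0,1/4]$ with the following property. If the arcs are defined on $[t_0,t_1]$ and $\int_{t_0}^{t_1}(t_1-s)m_r^\gamma(s)\,ds\le\lambda$, then*

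$$|\delta(t_0)|\le C\Big(\frac{t_1-t_0}{t_1-s}\Big)^{1+\varepsilon}\big(|\delta(s)|+r\big),\qquad t_0\le s<t_1. \tag{3.7}$$

**PROOF.** Choose $K\ge2$ with $2C_1\le K^\varepsilon$, and put $\lambda=\mu_{2K}/(2K)$ and $s_j=t_1-K^{-j}(t_1-t_0)$. For $s\in(s_j,s_{j+1}]$ let

$$\rho=\min\{s-s_j,(t_1-s)/2\},\qquad I=[s_j,s+\rho].$$

Then $|I|\le2K\rho$, and $|I|\le2K(t_1-\sigma)$ for all $\sigma\in I$. Thus $|I|\int_Im_r^\gamma\le\mu_{2K}$, and Lemma 3.1 gives

$$|\delta(s_j)|+r\le K^{1+\varepsilon}\big(|\delta(s)|+r\big).$$

Apply this $j+1$ times and use $K^j\le(t_1-t_0)/(t_1-s)$. □

**4. The critical scale of an optimal trajectory.** For $\tau>0$ put $f_\tau:=f\,\mathbf 1_{\{f>\lambda\tau^{-2}\}}$. All our positive results follow from the next theorem.

**THEOREM 4.1.** *Let $k\in\{p_0,p\}$, and let $S\subset\mathbb R^d$ be a Borel set. Let $(\gamma_y)_{y\in S}$ be a Borel family of inner optimal arcs on $[t_0,t_0+\tau]$ with $\gamma_y(t_0)=y$. Assume that no trajectory starting in $\{t_0\}\times S$ leaves $Y$ during this interval. Then there is a Borel set $B\subset S$ with*

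$$|B|\le C\Big(\tau\int_{t_0}^{t_0+\tau}\|f_\tau(s,\cdot)\|_{L^k}\,ds\Big)^k \tag{4.1}$$

*such that every $y\in S\setminus B$ satisfies*

$$\tau\int_{t_0}^{t_0+\tau/4}m_0^{\gamma_y}(s)\,ds\le1, \tag{4.2}$$

$$|y-y'|\le C|\gamma_y(s)-\gamma_{y'}(s)|\qquad\text{for all }y'\in S,\ s\in[t_0,t_0+\tau/4]. \tag{4.3}$$

**PROOF.** Put $F(s)=\|f_\tau(s,\cdot)\|_{L^k}$. We may assume that $F$ is integrable on $[t_0,t_0+\tau]$, since otherwise $B=S$ works.

By (3.6), $\beta:=(1+\varepsilon)d/k<2$. Averaging over $t_1\in[t_0+\tau/2,t_0+\tau]$ and using Fubini's theorem, we find $t_1$ in this interval such that

$$\int_{t_0}^{t_1}(t_1-s)\Big(\frac{\tau}{t_1-s}\Big)^{\beta}F(s)\,ds\le C\tau\int_{t_0}^{t_0+\tau}F(s)\,ds. \tag{4.4}$$

Define

$$\pi(y,r):=\int_{t_0}^{t_1}(t_1-s)\,M_r[f_\tau(s,\cdot)](\gamma_y(s))\,ds .$$

This is nonincreasing in $r$, and right-continuous by monotone convergence. It tends to $0$ as $r\to\infty$, because $M_r\varphi\le Cr^{-d/k}\|\varphi\|_{L^k}$. The *critical scale* of $\gamma_y$ is

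$$r(y):=\min\{r\ge0:\ \pi(y,r)\le\lambda/2\}.$$

Since $f\le f_\tau+\lambda\tau^{-2}$, every $y\in S$ satisfies

$$\int_{t_0}^{t_1}(t_1-s)\,m^{\gamma_y}_{r(y)}(s)\,ds\le\lambda . \tag{4.5}$$

Lemma 3.2 then gives, for all $y,y'\in S$ and $s\in[t_0,t_1)$,

$$|y-y'|\le H(s)\big(|\gamma_y(s)-\gamma_{y'}(s)|+r(y)\big),\qquad H(s):=C\Big(\frac\tau{t_1-s}\Big)^{1+\varepsilon}. \tag{4.6}$$

Let $B=\{y:r(y)>0\}$. Outside $B$, (4.5) and (4.6) imply (4.2) and (4.3). It remains to estimate $|B|$.

For $y\in B$ put $\varphi_s(y):=M_{r(y)/2}[f_\tau(s,\cdot)](\gamma_y(s))$. By the minimality of $r(y)$,

$$\int_{t_0}^{t_1}(t_1-s)\varphi_s(y)\,ds>\lambda/2\qquad(y\in B). \tag{4.7}$$

Fix $s$ with $F(s)<\infty$, and let $\alpha>0$. If $\varphi_s(y)>\alpha$, there is a ball with center $\gamma_y(s)$ and radius $R_y>r(y)/2$ on which the mean of $f_\tau^q$ exceeds $\alpha^q$. These radii are bounded. Vitali's covering lemma provides a countable disjoint subfamily $B(\gamma_{y_i}(s),R_i)$ whose fivefold enlargements contain all the centers.

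If $\gamma_y(s)$ lies in the $i$th enlargement, we apply (4.6) with $y_i$ as the first point. Since $r(y_i)<2R_i$, we get $|y-y_i|\le7H(s)R_i$. Consequently

$$|\{y\in B:\varphi_s(y)>\alpha\}|\le(7H(s))^d\sum_i|B(\gamma_{y_i}(s),R_i)|\le(7H(s))^d\,\big|\{\widetilde M[f_\tau(s,\cdot)]>\alpha\}\big| .$$

Integrating in $\alpha$ and using the maximal theorem, we obtain

$$\|\varphi_s\|_{L^k(B)}\le CH(s)^{d/k}F(s).$$

Minkowski's inequality, applied to (4.7), now gives

$$\frac\lambda2|B|^{1/k}\le C\int_{t_0}^{t_1}(t_1-s)H(s)^{d/k}F(s)\,ds .$$

Together with (4.4), this proves (4.1). □

**5. The main results.** We call a point of $Y$ *regular* if it is an intermediate point of an inner optimal arc $\gamma$ along which $m_0^\gamma$ is integrable.

**THEOREM 5.1.** *Assume Hypothesis 2.1, and let $W$ be a continuous function on $Y$ with the monotonicity property.*

(i) *Almost every point at which an inner optimal arc starts is regular. In particular, it is not a dead end.*

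(ii) *Let $(t,x)$ be regular, with corresponding arc $\gamma$. Every inner optimal arc that contains $(t,x)$, possibly as an endpoint, coincides with $\gamma$ near $t$.*

(iii) *At almost every regular point $(t,x)$, the function $W(t,\cdot)$ has a second-order Taylor expansion at $x$.*

**PROOF.** (i) Suppose the contrary. Then there are $\tau_0>0$ and a compact set $Z\subset Y$ of positive measure such that no point of $Z$ is regular, while an inner optimal arc of duration $\tau_0$ starts at each point of $Z$. Write $Z_t$ for the section of $Z$ at time $t$. Translations are continuous in $L^1$, so there are $t_0$ and $s_j\downarrow t_0$ with

$$|Z_{t_0}|>0,\qquad |Z_{t_0}\setminus Z_{s_j}|\to0 .$$

Apply Theorem 4.1, with $k=p$, to a Borel family of arcs starting from almost all of $Z_{t_0}$. For small $\tau$ the assumption concerning $Y$ holds and $|B|<|Z_{t_0}|$. By Lusin's theorem there is a compact set $S'\subset Z_{t_0}\setminus B$ of positive measure on which $y\mapsto\gamma_y$ is continuous.

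Consider the compact sets $S_j=\{\gamma_y(s_j):y\in S'\}$ for large $j$. By (4.3), $|S_j|\ge|S'|/C$. By (4.2), the points of $\{s_j\}\times S_j$ are regular, so $S_j\cap Z_{s_j}=\emptyset$. Finally, $S_j$ lies in a neighborhood $U_j$ of $Z_{t_0}$ whose radius tends to zero. Hence

$$|S'|/C\le|U_j\setminus Z_{t_0}|+|Z_{t_0}\setminus Z_{s_j}|\to0,$$

a contradiction.

(ii) If the other arc starts or ends at $(t,x)$, prolong it by $\gamma$. The result is still an inner optimal arc. Apply Lemma 3.1, with $K=2$ and $r=0$, on a sufficiently short interval centered at $t$.

(iii) Let $(t,x)$ be regular, and take $h$ so small that Lemma 2.2 applies with $r=0$ on $[t-h,t]$ and on $[t,t+h]$. On each interval compare $\gamma$ with $\gamma(s)+(1-|s-t|/h)\xi$, where $\xi\in\mathbb R^d$ is small. Monotonicity and (2.2) provide vectors $P^\pm$ such that

$$P^-\cdot\xi-C|\xi|^2/h\le W(t,x+\xi)-W(t,x)\le P^+\cdot\xi+C|\xi|^2/h .$$

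Necessarily $P^-=P^+$.

We now use a classical theorem [14, Chapter VIII, §6.1]: if a function has an affine expansion with remainder $O(|\xi|^2)$ at every point of a set, then it has a quadratic expansion with remainder $o(|\xi|^2)$ at almost every point of that set. Fubini's theorem completes the proof. □

Let now $V=\mathbb R^d$. Let $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below, and not identically $+\infty$, so that terminal constraints are allowed. The value function is

$$W(t,x):=\min\Big\{g(\gamma(T))+\int_t^TL(s,\gamma,\gamma')\,ds:\ \gamma\in H^1,\ \gamma(t)=x\Big\}. \tag{5.1}$$

Since $L$ is convex and has quadratic growth in $v$, the minimum is attained, and $W$ is finite and continuous on $Y=(0,T)\times\mathbb R^d$. It has the monotonicity property, and minimizers restrict to optimal arcs. Define

$$\Theta(t,x):=\inf\Big\{\theta\ge0:\ \exists P\ \forall\xi\in\mathbb R^d,\ \ W(t,x+\xi)\le W(t,x)+P\cdot\xi+\tfrac\theta2|\xi|^2\Big\}.$$

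This function is lower semicontinuous, with values in $[0,\infty]$.

**THEOREM 5.2.** *Assume Hypothesis 2.1 with $V=\mathbb R^d$, and let $W$ be given by (5.1).*

(i) *For $0<t<t+\tau<T$,*

$$\big|\{x:\Theta(t,x)>C/\tau\}\big|\le C\Big(\tau\int_t^{t+\tau}\|D_x^2c(s,\cdot)\|_{L^p}\,ds\Big)^p. \tag{5.2}$$

*For every $t\in(0,T)$, one has $\Theta(t,\cdot)\in L^1_{\rm loc}$, $D_x^2W(t,\cdot)\le\Theta(t,\cdot)I$ in distributions, and $D_xW(t,\cdot)\in BV_{\rm loc}$.*

(ii) *The estimate (1.1) holds, with $C$ independent of $g$ and $T$.*

(iii) *Almost every point of $(0,T)\times\mathbb R^d$ is regular and has properties (ii) and (iii) of Theorem 5.1.*

**PROOF.** (i) Apply Theorem 4.1 with $t_0=t$ and with $S$ of full measure. If $y\in S\setminus B$, then (4.2) allows us to use Lemma 2.2 with $r=0$ on $[t,t+\tau/4]$. Comparison with $\gamma_y(s)+(1-4(s-t)/\tau)\xi$ gives $\Theta(t,y)\le C_2/\tau$ for a constant $C_2$. With $k=p$, this proves (5.2).

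Since $p>1$, (5.2) implies that $\Theta(t,\cdot)$ is locally integrable. We also have

$$W(t,x+\xi)+W(t,x-\xi)-2W(t,x)\le\Theta(t,x)|\xi|^2 .$$

Dividing by $|\xi|^2$ and passing to the limit against nonnegative test functions gives the Hessian inequality. All pure second derivatives are therefore measures, and by polarization so are the mixed ones.

(ii) Take $k=p_0$ and put $\mathcal E_\tau=\{(t,x):0<t<T-\tau,\ \Theta(t,x)>C_2/\tau\}$. Applying Hölder's inequality in (4.1) and integrating in $t$, we get

$$|\mathcal E_\tau|\le C\tau^{2k}\int_0^T\!\!\int f_\tau^k . \tag{5.3}$$

If $2C_2/(T-t)<\Theta(t,x)<\infty$, then $(t,x)\in\mathcal E_\tau$ whenever $C_2/\Theta<\tau<2C_2/\Theta$. Since $k<p$,

$$\iint_{\{\Theta>2C_2/(T-t)\}}\Theta^{2p}\le C\int_0^\infty\frac{|\mathcal E_\tau|}{\tau^{2p+1}}\,d\tau\le C\iint f^k\int_{\sqrt{\lambda/f}}^\infty\tau^{2k-2p-1}\,d\tau\,dx\,dt\le C\iint f^p. \tag{5.4}$$

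(iii) An optimal arc starts at every point, so Theorem 5.1 applies. □

**6. Further properties in local and Riemannian problems.** The global bounds in Hypothesis 2.1 can be dropped when the coefficients and the optimal velocities are continuous.

**COROLLARY 6.1.** *Let $\Lambda$ be $C^2$, with $\Lambda_{vv}$ positive definite, on an open set $U\subset\mathbb R^N\times\mathbb R^d$. Let $c$ and $W$ be continuous on an open set $Y\subset\mathbb R\times\mathbb R^d$, with $D_x^2c$ locally in $L^1_tL^p_x$ and $\max\{1,d/2\}<p<\infty$. Call a Lipschitz curve with graph in $Y$ admissible if $(c(t,\gamma),\gamma')$ stays in a compact subset of $U$. Suppose that $\omega_\gamma$ is nondecreasing for all admissible curves.*

*Then almost every initial point of an admissible $C^1$ curve with constant $\omega_\gamma$ is an intermediate point of an admissible curve with constant $\omega_\gamma$.*

**PROOF.** Given $z\in Y$ and $v_0$ with $(c(z),v_0)\in U$, choose small closed balls $\mathcal C$ and $V$ centered at $c(z)$ and $v_0$. Replace $c$ by $c(z)+\chi\,(c-c(z))$, where $\chi$ is a cutoff with small support that equals $1$ on a neighborhood $Y_z$ of $z$. Then Hypothesis 2.1 holds.

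Countably many of the open sets $Y_z\times B(v_0,\kappa R)$ cover all pairs $(z,v_0)$. Each $C^1$ curve in the statement therefore begins with an inner optimal arc of one of countably many localized problems. Apply Theorem 5.1 to each of them. □

For example, the corollary applies to minus a Lorentzian time separation function, on an open set where it is finite and continuous, and to its $C^1$ timelike maximizers. In space dimension three it allows continuous metrics that are locally of class $L^1_tH^2_x$.

For Riemannian distances no assumption on the optimal trajectories is needed, and the Hessian estimate holds in all directions.

**THEOREM 6.2.** *Let $M$ be a connected smooth manifold of dimension $n\ge2$. Let $G$ be a complete Riemannian metric whose coefficients are locally Hölder continuous and belong to $W^{2,p}_{\rm loc}$, where $\max\{1,(n-1)/2\}<p<\infty$. Let $W$ be the distance to a nonempty closed set $Y_1\subset M$.*

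(i) *Almost every point of $M\setminus Y_1$ is an intermediate point of a shortest path to $Y_1$.*

(ii) *In every chart of $M\setminus Y_1$ one has $D^2W\le\Theta I$ in distributions, for some $\Theta\in L^{2p}_{\rm loc}$. In particular, $DW\in BV_{\rm loc}$.*

**PROOF.** We work near a point $y_0\notin Y_1$. After a linear change of coordinates, $G(y_0)=I$. Constants may now depend on the metric and the chart.

Minimizing geodesics are uniformly $C^{1,\alpha/2}$, where $\alpha$ is the Hölder exponent of $G$ (see [10] for a sharper result). Indeed, take a unit-speed minimizing arc of length $s$, and freeze $G$ at its initial point. In the frozen norm the speed is at most $1+Cs^\alpha$, while minimality forces the chord to have length at least $s(1-Cs^\alpha)$. The mean square oscillation of the velocity is thus at most $Cs^\alpha$, and Campanato's criterion applies.

For a unit vector $\mathbf e$, choose orthonormal coordinates $(t,x)\in\mathbb R\times\mathbb R^d$, $d=n-1$, with $t$ along $\mathbf e$. Put

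$$V=\overline B(0,1),\qquad \Lambda(c,v)=\sqrt{c\big((1,v),(1,v)\big)},$$

and let $\mathcal C$ consist of the symmetric matrices with spectrum in $[1/2,2]$. Let $c$ equal $G$ on a small ball $Y$ about $y_0$, and join it to $I$ by a cutoff. Hypothesis 2.1 holds with $C_0$ independent of $\mathbf e$, and $W$ has the monotonicity property on $Y$.

By the regularity just proved, there are a smaller ball $Y'$, a small $\tau_0>0$, and finitely many vectors $\mathbf e$ such that every shortest path from $Y'$ to $Y_1$ begins with an inner optimal arc of duration $\tau_0$ for one of them. Statement (i) follows from Theorem 5.1(i).

To prove (ii), fix a small $h_0>0$ and define on $Y'$

$$\Theta(y):=\sup_{0<|h|<h_0}|h|^{-2}\big(W(y+h)+W(y-h)-2W(y)\big)_+ .$$

It suffices to prove that $\Theta\in L^{2p}(Y')$. Fix one of the vectors $\mathbf e$. The Gagliardo–Nirenberg inequality gives $Dc\in L^{2p}(\mathbb R^n)$. Hence

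$$\Phi:=\big(\mathcal M|Dc|^{2q}\big)^{1/(2q)}\in L^{2p}(\mathbb R^n),$$

where $\mathcal M$ is the Hardy–Littlewood operator of $\mathbb R^n$.

Suppose that an inner optimal arc $\gamma$ starts at $y=(t_0,x_0)$ and satisfies (4.2) for some $\tau\le\tau_0$. We claim that

$$\Theta(y)\le C_3\big(\tau^{-1}+\Phi(y)\big). \tag{6.1}$$

Increments with $|h|>\tau/32$ are controlled by the Lipschitz continuity of $W$. For the others write $h=(\sigma,\xi)$ and $\rho=2|h|$, and let $\bar v$ be the mean velocity of $\gamma$ on $[t_0,t_0+\rho]$.

Starting from $y\pm h$, move with velocity $\bar v$ until time $t_0+\rho$. This leads to the points $\gamma(t_0+\rho)\pm(\xi-\sigma\bar v)$. Then follow $\gamma$ with a displacement that decreases affinely to zero at time $t_0+\tau/4$. By Lemma 2.2, the total cost of the two second pieces exceeds twice the corresponding cost of $\gamma$ by at most $C|h|^2/\tau$.

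For the first pieces, replace $c$ by its mean $\bar c$ over the cylinder $Q=\{|t-t_0|\le\rho,\ |x-x_0|\le2\rho\}$. Their total cost becomes $2\rho\Lambda(\bar c,\bar v)$. By Jensen's inequality this is at most twice the frozen cost of $\gamma$ on $[t_0,t_0+\rho]$. The error made in freezing is at most

$$C\int_{t_0-\rho}^{t_0+\rho}\sup_{|x-x_0|\le2\rho}|c(t,x)-\bar c|\,dt\le C\rho^2\Big(\frac1{|Q|}\int_Q|Dc|^{2q}\Big)^{1/(2q)}\le C\rho^2\Phi(y).$$

Here we used Morrey's inequality on each section, which applies because $2q>d$, and Poincaré's inequality in $t$ for the sectional means. Monotonicity now gives (6.1).

Let $Y_{\mathbf e}\subset Y'$ be the set of initial points of inner optimal arcs of duration $\tau_0$. By (6.1) and Theorem 4.1, as in (5.3),

$$\big|\{y\in Y_{\mathbf e}:\Theta-C_3\Phi>C_3/\tau\}\big|\le C\tau^{2p_0}\int_{\mathbb R^n}f_\tau^{p_0}\qquad(0<\tau\le\tau_0).$$

The computation (5.4) shows that $(\Theta-C_3\Phi)_+\in L^{2p}(Y_{\mathbf e})$. The finitely many sets $Y_{\mathbf e}$ cover $Y'$, which proves (ii). □

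**7. Sharpness and examples.** The constructions use thin channels of reduced cost, a device that goes back to Hedlund [8].

For $0<\rho\le1/8$, a *profile of width $\rho$* is a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\rho,\infty)$. If $d\ge3$ and $1<p\le d/2$, then for each $\rho$

$$\inf_\psi\big\|D^2[\psi(|\cdot|)]\big\|_{L^p(\mathbb R^d)}=0. \tag{7.1}$$

To see this, take $\psi(s)=b(\log s/\log\rho')$ with $\rho'\le\rho$, where $b:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. The integral of the $(d/2)$th power of the Hessian is at most $C|\log\rho'|^{1-d/2}$, which tends to zero with $\rho'$.

**THEOREM 7.1.** *Let $M$ be a compact connected smooth $n$-manifold without boundary, let $o\in M$, and let $0<\alpha<1$. Let $X$ be the set of Riemannian metrics in the closure of the smooth ones for either of the following norms:*

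(a) *$C^{1,\alpha}$, where $n\ge2$;*

(b) *$C^{1,\alpha}\cap W^{2,p}$, where $n\ge4$ and $1<p\le(n-1)/2$.*

*For every metric in a dense $G_\delta$ subset of $X$, almost every point of $M$ is a dead end for the distance to $o$.*

**PROOF.** For a metric $G$ and $\tau>0$, put

$$E_\tau(G):=\{x:\ \exists z,\ d_G(z,x)=\tau,\ d_G(z,o)=d_G(x,o)+\tau\}.$$

These compact sets increase as $\tau$ decreases, and their union contains all intermediate points. If $G_j\to G$ uniformly, then $E_\tau(G_j)$ is eventually contained in any given neighborhood of $E_\tau(G)$. So, for a fixed smooth volume and any $\epsilon>0$, the set $\{G\in X:|E_\tau(G)|<\epsilon\}$ is open. By Baire's theorem it suffices to prove that it is dense.

Let $G$ be smooth. Use polar coordinates $(r,\theta)$ at $o$, with $\theta\in S^d$, $d=n-1$, and let $t_c(\theta)$ be the cut time, which is continuous. We may assume that $\tau<\min t_c$. The set $Q=\{r\le t_c(\theta)-\tau/4\}$ is a compact neighborhood of $E_{\tau/2}(G)$ that misses the cut locus. Choose a cutoff $\chi:M\to[0,1]$, supported off the cut locus and equal to $1$ near $Q$.

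Choose $\sigma>0$ with $|\{r<2\sigma\}|<\epsilon/2$. Let $\chi_1(r)\in[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ for $r\ge\sigma$. The constants $C$ below depend only on the choices made so far.

We next choose, in this order, small numbers $\rho$ and $l\le\sigma/2$, a profile $\psi$ of width $\rho$, and a small $h>0$. Let $\Sigma$ be a maximal $h$-separated subset of $S^d$, and put

$$\Psi(\theta)=\sum_{\theta_i\in\Sigma}\psi\Big(\frac{\operatorname{dist}(\theta,\theta_i)}h\Big),\qquad \delta=\frac{h^2}{l^2},\qquad G'=(1-\delta\chi\chi_1\Psi)^2G .$$

As $h\to0$, we have $\|G'-G\|_{C^{1,\alpha}}=O(h^{1-\alpha})$. Since $\Sigma$ has at most $Ch^{-d}$ points, we also have

$$\limsup_{h\to0}\|G'-G\|_{W^{2,p}}\le Cl^{-2}\big\|D^2[\psi(|\cdot|)]\big\|_{L^p}.$$

Thus $G'$ can be made arbitrarily close to $G$ in $X$, using (7.1) in case (b). For small $h$, moreover, $\delta\le1/2$ and $E_{\tau/2}(G')\subset Q$.

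Put $u(x)=d_{G'}(x,o)-\int_0^{r(x)}(1-\delta\chi_1)\,dr$. Consider a curve from $x$ to $o$ in $\{\chi=1\}$, parameterized by $G$-arclength. Its $G'$-length minus $\int_0^{r(x)}(1-\delta\chi_1)\,dr$ equals

$$\int\big[(1-\delta\chi_1)(1+\dot r)+\delta\chi_1(1-\Psi)\big]\,ds, \tag{7.2}$$

and the integrand is nonnegative.

Let $a(x)=\operatorname{dist}(\theta(x),\Sigma)$, so that $a(x)\le h$. We claim that

$$u(x)\le C\,a(x)\sqrt\delta\qquad\text{if }x\in Q,\ r(x)\ge\sigma . \tag{7.3}$$

Indeed, move $\theta$ at a constant rate to the nearest point of $\Sigma$ while $r$ decreases by $a(x)/\sqrt\delta\le l$, and then proceed radially to $o$. For small $h$ this curve stays in $\{\chi=1\}$. Its first piece contributes at most $C\delta\cdot a(x)/\sqrt\delta$ to (7.2), and its second piece contributes nothing.

Now let $x\in E_\tau(G')$ with $r(x)\ge2\sigma$. There is a $G'$-shortest path to $o$ that passes through $x$, starts at a point $x_0$ at distance $\tau/2$ from $x$, and lies in $E_{\tau/2}(G')\subset Q$. Between $x_0$ and $x$ we have $r\ge d_{G'}(x,o)\ge\sigma$.

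If $a>\rho h$ on all of this portion, then $\Psi=0$ there. In that case (7.2) and (7.3) give

$$\delta\tau/2\le u(x_0)\le Ch\sqrt\delta=C\delta l,$$

which is impossible for small $l$. So there is a last point $x_1$ of the portion at which $a\le\rho h$. Between $x_1$ and $x$, the integrand in (7.2) is at least

$$\tfrac14(1-\dot r^2)+\delta\ge\sqrt\delta\,\sqrt{1-\dot r^2}\ge C^{-1}\sqrt\delta\,|\dot\theta| .$$

By (7.3) at $x_1$, the angular distance from $x_1$ to $x$ is at most $C\rho h$. Hence $a(x)\le C\rho h$.

The points of $Q$ satisfying this inequality have volume at most $C\rho^d$. Therefore $|E_\tau(G')|<\epsilon/2+C\rho^d<\epsilon$, provided $\rho$ was chosen small enough. □

Thus Theorem 6.2(i) fails for $1<p\le(n-1)/2$. Its deduction from Theorem 5.1(i) did not use the value of $p$, so Theorem 5.1(i) fails for $1<p\le d/2$. The Hessian estimates fail in the same range.

**EXAMPLE 7.2.** Let $d\ge3$, $1<p\le d/2$, $T=1$ and $g=0$. Take $l\le1/4$, a profile $\psi$ of width $1/8$, and $h\le l$. Put $\delta=h^2/l^2$ and

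$$L=\tfrac12|v|^2+c(x),\qquad c(x)=-\delta\sum_{j\in\mathbb Z^d,\ |hj|\le2}\psi(|x/h-j|).$$

By (7.1), $\|D^2c\|_{L^p}$ can be made arbitrarily small for each $l$.

The function $u=W+\delta(1-t)$ is the value function for the nonnegative cost $L+\delta$. Let $t\le1/2$, $|hj|\le1$, and $a:=|x-hj|\le h/2$. Then

$$(a-h/8)\sqrt{2\delta}\le u(t,x)\le a\sqrt{2\delta}.$$

For the upper bound, move to $hj$ with speed $\sqrt{2\delta}$ and stay there. For the lower bound, note that $L+\delta\ge\sqrt{2\delta}\,|v|$ outside the support of $c$, while a trajectory that never meets this support costs at least $\delta/2$.

The mean of $u(t,\cdot)$ over the sphere $a=h/2$ therefore exceeds its mean over the sphere $a=h/4$ by at least $h^2/(8l)$. If $\Theta(t,\cdot)$ is integrable on $B(0,2)$, then $\Delta u\le d\,\Theta$ there, and it follows that $\int_{B(hj,h/2)}\Theta\,dx\ge h^d/(Cl)$. Summing over $j$ gives

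$$\int_{B(0,2)}\Theta(t,x)\,dx\ge\frac1{Cl}\qquad(0<t\le1/2).$$

Letting $l\to0$ shows that neither (1.1) nor (5.2) can hold.

**EXAMPLE 7.3.** Let $p>\max\{1,d/2\}$ and $0<a<d/(2p)$, so that $a<1$. Let $w$ equal $|x|^{2-a}$ near the origin, be smooth elsewhere, and be constant for large $|x|$. Take

$$c=\tfrac12|Dw|^2,\qquad L=\tfrac12|v|^2+c,\qquad g=w .$$

Since $L+Dw\cdot v=\frac12|v+Dw|^2$, we have $W=w$, and the optimal trajectories solve $\gamma'=-Dw(\gamma)$.

Near the origin $|D^2c|\le C|x|^{-2a}$, so $D^2c\in L^p$, whereas $\Theta\ge(2-a)(1-a)|x|^{-a}$. Letting $a\uparrow d/(2p)$ shows that the integrability exponent $2p$ in (1.1) cannot be increased.

In this example all optimal trajectories from a small ball reach the origin in finite time. Hence the absence of concentration expressed by (4.3) is necessarily local in time.

**REMARK 7.4.** The results above settle the question for all $1<p<\infty$. We have not treated the endpoint $p=1$ in dimensions $d\le2$. We also do not know whether a one-sided $L^p$ bound on the second derivatives of the running cost suffices throughout the range $p>d/2$.
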